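# The Pooled Neyman–Pearson Test Is Not the Best Shared Detector: Worst-Case Limits for Federated Region Verification Under Small Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated region verification, $K$ base stations share one score, and each sets its own threshold to meet a false-alarm target. Piana, Rini and Tomasin model the score reached by federated averaging as the likelihood ratio of the pooled distributions, and bound its missed-detection probability for $K=2$. We study how far the bound, and the score itself, can be improved.

We work with exact distributions. The legitimate and attack distributions of every station lie within total variation $a$ and $b$ of the pooled ones, and $\varepsilon=a+b\to0$. The pooled likelihood ratio is continuously distributed, and its power curve is smooth and strictly curved near the target, with slope $\tau>0$.

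For $b=0$, the worst-case average gap between the pooled test and fully personalized tests is $(2-s_K)\tau a+O(a^2)$, where $s_K$ is the value of the secretary problem. For $K=2$ we find the first-order gap for all $a$ and $b$. No shared score can guarantee a gap below $\tau a+b-O(\varepsilon^{4/3})$, and a quantized pooled score with randomized ties guarantees $\tau a+b+O(\varepsilon^{4/3})$. Finally, for $a\asymp b$, the worst-case loss against the pooled power curve is $\Theta(\varepsilon)$ for the pooled test, $\Theta(\varepsilon^{4/3})$ for the best score serving an interval of targets, and $\Theta(\varepsilon^{3/2})$ for the best score serving one target.

## I. Introduction

A base station (BS) can use its channel measurements to test whether a transmitter lies in an authorized region. Federated averaging (FedAvg) lets several BSs train one model for this test. Since the BSs see different channels, that model is generally optimal for none of them.

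Piana, Rini and Tomasin [1] quantify this effect to motivate the personalization phase of their algorithm FedSwitch. They identify the limit of FedAvg with the Neyman–Pearson (NP) test of the pooled distributions. For two BSs, they bound its missed-detection (MD) probability at a given local false-alarm (FA) probability by total variation (TV) distances.

We ask what the best bound of this kind is, and how much of the loss is caused by sharing a model at all. For small heterogeneity, one part of the worst-case loss is unavoidable for every shared score. Another part, of the same order, arises when the BSs calibrate their thresholds. It can be reduced to higher order by *discarding* information from the pooled score.

**Relevant Literature:**

*Region Verification.* The link between trained classifiers and NP tests for this task is developed in [2]. Theorem 2 of [1] is the closest result to ours. It treats one of two BSs and has no matching lower bound.

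*Robust and Mismatched Testing.* Huber [3] found minimax tests between TV neighborhoods. There one threshold serves a whole neighborhood, and deviations need not average to zero. Error exponents of mismatched likelihood-ratio tests are studied in [4], and transfer learning for NP classification in [5].

*Group-Specific Thresholds.* Averaging power over groups with equal FA probabilities gives the covariate-adjusted ROC curve of Janes and Pepe [6]. Such thresholds are also used in fair classification [7], and [8] bounds their cost for a given score. González-Pérez, Stensrud and Piccininni [9] use a tangent-line inequality to give conditions under which group-wise correction lowers or raises a score's ROC curve. We know of no earlier sharp worst-case value for this effect under TV constraints, or of a minimax rate over the choice of score.

*The Secretary Problem.* Its value is classical [10]. The inequalities (9) below are the dual of its linear program, due to Buchbinder, Jain and Singh [11]. What is new here is that threshold calibration leads to them, and that networks attain their optimum.

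**Contributions:**

- Secs. II–III – **Model.** We split the gap to personalization into a sharing term and a calibration loss.
- Sec. IV – **Detectors.** We give two detectors built from the pooled distributions and the TV radii.
- Sec. V – **Sharp bound for the pooled test.** We prove a bound for all $K$ and all distributions. For smooth, strictly curved pooled power curves it is tight to first order in three regimes, including the whole case $K=2$ of [1].
- Sec. V – **Limits for all shared scores.** For such curves and small heterogeneity, we prove lower bounds for every shared, possibly randomized, score. Matching constructions give the optimal first-order gap and the exponents $4/3$ and $3/2$.

*Notation:* We write $Pf=\int f\,dP$ and $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. The restriction of $P$ to $E$ is $P|_E$, and $\asymp$ denotes equality up to positive constant factors.

## II. Problem Setting: Binary Region Verification

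There are $K\ge2$ BSs. The observation at BS $k$ has law $P_k$ for a legitimate transmitter and $Q_k$ for an attacker. The *pooled* laws are
$$P=\frac1K\sum_kP_k,\qquad Q=\frac1K\sum_kQ_k .$$
We fix $(P,Q)$. An *$(a,b)$-network* is any collection $(P_k,Q_k)_{k\le K}$ with these averages such that
$$\mathrm{TV}(P_k,P)\le a,\qquad \mathrm{TV}(Q_k,Q)\le b\qquad\text{for all }k.$$
The FA target is $\alpha$. Throughout, $0<a<\min\{\alpha,1-\alpha\}$, $b\ge0$ and $\varepsilon=a+b$.

### A. Performance Evaluation

A test $\phi$ maps an observation to the probability of raising an alarm. At BS $k$ its FA probability is $P_k\phi$, its power is $Q_k\phi$, and its MD probability is $1-Q_k\phi$. The optimal power curves are
$$R_k(t)=\max_{P_k\phi\le t}Q_k\phi,\qquad R(t)=\max_{P\phi\le t}Q\phi .$$
They are concave and nondecreasing. As in [1], we average MD probabilities over the BSs. Full personalization achieves $\bar P^\star_{\rm MD}=1-\frac1K\sum_kR_k(\alpha)$.

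## III. Learning Framework: Shared Scores With Local Thresholds

A *shared detector* is a family of tests $(\phi_t)_{0\le t\le1}$, pointwise nondecreasing in $t$, with $P\phi_t=t$. Every real-valued score gives such a family once ties are randomized and thresholds are labeled by their pooled FA probability. This includes scores with internal randomness.

BS $k$ uses the largest $t_k$ with $P_k\phi_{t_k}\le\alpha$. Since $P_k\le KP$, the map $t\mapsto P_k\phi_t$ is continuous. Hence
$$P_k\phi_{t_k}=\alpha,\qquad |t_k-\alpha|\le a. \tag{1}$$
The average MD probability is $\bar P_{\rm MD}=1-\frac1K\sum_kQ_k\phi_{t_k}$. The gap to personalization splits as
$$\Delta=\bar P_{\rm MD}-\bar P^\star_{\rm MD}
=\underbrace{\frac1K\sum_kR_k(\alpha)-R(\alpha)}_{S}
+\underbrace{R(\alpha)-\frac1K\sum_kQ_k\phi_{t_k}}_{\Lambda}. \tag{2}$$
The *sharing term* $S$ does not depend on the detector. We call $\Lambda$ the *calibration loss*. Since $\bar P_{\rm MD}=1-R(\alpha)+\Lambda$, minimizing the worst-case $\Lambda$ at a given $\alpha$ is the same as minimizing the worst-case average MD probability.

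The *pooled test* is the detector whose score is the likelihood ratio of $Q$ to $P$. It satisfies $Q\phi_t=R(t)$. Let $\tau_k$ be its likelihood-ratio threshold at BS $k$. For $K=2$, the bound in [1, Th. 2] reads
$$P_{{\rm MD},k}\le 2\tau_ka+\max\{1,\tau_k/\tau_{\rm NP}\}\,\big(2b+P^\star_{{\rm MD},k}\big), \tag{3}$$
where $\tau_{\rm NP}$ and $P^\star_{{\rm MD},k}=1-R_k(\alpha)$ are the threshold and MD probability of the local NP test.

## IV. Proposed Solution: Binning and Dithering

Suppose that $L=dQ/dP$ exists and has a continuous distribution under $P$. The pooled $p$-value $U(x)=P\{L\ge L(x)\}$ is then uniform under $P$, and the pooled test is $\mathbf 1\{U\le t\}$.

By (1), calibration changes the decisions of this test only where $|U-\alpha|\le a$. This set is so small that a network can rearrange much of it within its TV budget. Our detectors spread the change over a larger set.

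### A. Binned Detector

Let $N=\lceil(a\varepsilon)^{-1/3}\rceil$. Replace $U$ by its bin index $\lceil NU\rceil$ and break ties at random:
$$\phi_t=\min\big\{1,\max\{0,\,Nt-\lceil NU\rceil+1\}\big\}. \tag{4}$$
This detector does not depend on $\alpha$.

### B. Dithered Detector

Fix $\alpha$ and a small width $\eta\ge a$. For $|t-\alpha|\le a$, let
$$\phi_t=\begin{cases}
1,&U\le\alpha-\eta,\\
1-\frac{\alpha+a-t}{2\eta},&\alpha-\eta<U\le\alpha,\\
\frac{t-\alpha+a}{2\eta},&\alpha<U\le\alpha+\eta,\\
0,&U>\alpha+\eta.
\end{cases} \tag{5}$$
For other $t$, interpolate linearly to $\phi_0=0$ and $\phi_1=1$. Both (4) and (5) are nondecreasing in $t$ and satisfy $P\phi_t=t$.

## V. Performance Analysis

**Assumptions:** Let $I\subset(0,1)$ be a compact interval of FA targets, possibly a single point. Theorems 2–4 use the following conditions on the pooled laws.

1. *Continuity:* $L=dQ/dP$ exists and has a continuous distribution under $P$. Thus $L=r(U)$ for a nonincreasing function $r$, and $R(t)=\int_0^tr$.
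2. *Curvature:* On a neighborhood of $I$, the function $r$ is continuously differentiable, with $r>0$ and $r'<0$.

Two Gaussians with equal variances and different means satisfy both. For $\alpha\in I$ put $\tau=r(\alpha)$ and $\kappa=-r'(\alpha)$. Theorems 2–4 concern sufficiently small $\varepsilon$. Their implicit constants depend only on $(P,Q,I)$, and not on $K$.

**On the Best Bound for the Pooled Test:** Define
$$H_i=\sum_{j=i}^{K-1}\frac1j,\qquad s_K=\max_{1\le m<K}\frac mKH_m .$$
The number $s_K$ is the optimal success probability in the secretary problem with $K$ candidates. It is at most $1/2$ and tends to $1/e$ [10]. Let
$$\Psi_K(x,y)=x+y+\min\Big\{x,\ (1-s_K)x+\Big(1-\frac1K\Big)y\Big\}.$$

**Theorem 1 (Pooled test: upper bound).** *For any pooled laws and any $(a,b)$-network, the pooled test satisfies*
$$P_{{\rm MD},k}\le P^\star_{{\rm MD},k}+2(\tau_ka+b)\quad\text{for all }k, \tag{6}$$
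$$\Delta\le\Psi_K(\hat\tau a,\,b),\qquad\text{where }\hat\tau=\max_k\tau_k . \tag{7}$$

*Proof:* See Appendix A. ∎

**Theorem 2 (Pooled test: tightness).** *Let Assumptions 1–2 hold and let $\alpha\in I$. For the pooled test, the supremum of $\Delta$ over $(a,b)$-networks is $\Psi_K(\tau a,b)+O(\varepsilon^2)$ in each of these cases:*

1. *$b=0$ and $K$ is arbitrary, where $\Psi_K=(2-s_K)\tau a$;*
2. *$K=2$, where $\Psi_2=\frac32\tau a+b+\frac12\min\{\tau a,b\}$;*
3. *$K$ is even and $b\ge\tau a$, where $\Psi_K=2\tau a+b$.*

*For $K=2$, (6) is also attained up to $O(\varepsilon^2)$. For every $K$ and $b$, the supremum of $\Lambda$ lies between $(1-s_K)\tau a-O(a^2)$ and $\tau a+O(a^2)$.*

*Proof:* See Appendix B. ∎

Thus the factor $\max\{1,\tau_k/\tau_{\rm NP}\}$ in (3) can be removed, and no further first-order improvement is possible at a single BS. The network average obeys a strictly better bound. The extremal networks exist around every pooled pair satisfying the assumptions.

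**On the Unavoidable Cost of Sharing:** We now allow any score.

**Theorem 3 (Optimal gap to personalization).** *Let Assumptions 1–2 hold. For each $\alpha\in I$ there is an $(a,b)$-network on which every shared detector has*
$$\Delta\ge\tau a+b-O(\varepsilon^{4/3}).$$
*The binned detector has $\Delta\le\tau a+b+O(\varepsilon^{4/3})$ on every $(a,b)$-network and at every $\alpha\in I$.*

*Proof:* See Appendix C. ∎

The lower bound applies even to a server that knows every local distribution. For $b=0$, the worst-case gap of the pooled test asymptotically exceeds the optimum by the factor $2-s_K$. Binning its output removes this factor.

**On the Smallest Calibration Loss:** Define
$$V_I(a,b)=\inf_{(\phi_t)}\ \sup_{\alpha\in I}\ \sup_{(a,b)\text{-networks}}\Lambda .$$
The detector may depend on $P,Q,K,a,b$ and $I$, but not on the network.

**Theorem 4 (Minimax calibration loss).** *Under Assumptions 1–2, for every $K\ge2$,*
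$$V_I(a,b)\asymp\begin{cases}
a\sqrt{a+b},&\text{if }I\text{ is a single point},\\[2pt]
\min\big\{a,\ \big(a(a+b)\big)^{2/3}\big\},&\text{if }I\text{ has positive length}.
\end{cases} \tag{8}$$
*The first rate is attained by the dithered detector with $\eta=\sqrt{(\tau a+b)/\kappa}$, which has $\Lambda\le(1+o(1))\,a\sqrt{\kappa(\tau a+b)}$. The second is attained by the better of the binned detector and the pooled test.*

*Proof:* See Appendix D. ∎

The exponents come from a tradeoff. Spreading calibration over a window of width $\eta$ limits the damage a network can do to order $a\varepsilon/\eta$. Doing so at one target costs order $a\eta$ in pooled power, while doing so at all targets costs order $\eta^2$. When $a\asymp b$, no single score is therefore rate-optimal at every target of an interval. This contrasts with the homogeneous case, where the likelihood ratio is optimal at all targets at once.

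**Remark 1 (Scope).** The results concern exact distributions and equal BS weights. They take the identification of FedAvg with the pooled test from [1], and do not address sampling or optimization error. The extremal networks are worst cases under TV constraints, and we do not claim that a particular channel model produces them. Tightness of (7) outside the three cases of Theorem 2 is not claimed.

## VI. Numerical Results

We evaluate the leading terms above; no simulation is involved. For $b=0$, the asymptotic ratio of the pooled test's worst-case gap to the optimal one is as follows.

| $K$ | 2 | 3 | 4 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| $2-s_K$ | 1.500 | 1.500 | 1.542 | 1.567 | 1.601 | 1.632 |

As an example, take $P=\mathcal N(0,1)$, $Q=\mathcal N(2,1)$, $\alpha=0.1$, $K=5$, $a=10^{-3}$ and $b=0$. Then $\tau\approx1.76$ and $\kappa\approx20.0$. The unavoidable gap has leading term $1.8\times10^{-3}$. The leading term of the worst-case calibration loss is $1.0\times10^{-3}$ for the pooled test, against $1.9\times10^{-4}$ in the bound for the dithered detector.

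## VII. Conclusions

For small heterogeneity and a smooth, strictly curved pooled power curve, we found the best first-order form of the bound in [1]. With a common attack distribution, its extension to $K$ BSs is governed by the secretary constant. Part of the worst-case loss can be removed by quantizing the global score. The remaining term $\tau a+b$ cannot be removed without personalizing the score itself.

## Appendix A: Proof of Theorem 1

We use repeatedly that $|(P_k-P)f|\le aM$ and $|(Q_k-Q)f|\le bM$ whenever $0\le f\le M$.

*1. A single BS.* Let $P_k\psi\le\alpha$. The test $\phi_{t_k}$ maximizes $(Q-\tau_kP)\phi$, so
$$Q_k(\psi-\phi_{t_k})\le\tau_kP(\psi-\phi_{t_k})+2b\le2\tau_ka+2b.$$
This proves (6).

*2. The sharing term.* Order the BSs so that $t_1\le\dots\le t_K$. Every BS has $P_k\phi_{t_1}\le\alpha$, so $t_1\le\alpha$. Also, $\tau_k$ is a supergradient of $R$ at $t_k$. A test with $P_k\psi\le\alpha$ has $P\psi\le\alpha+a$. Therefore
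$$S\le R(\alpha+a)-R(\alpha)+b\le\hat\tau a+b .$$

*3. Two bounds on the calibration loss.* Monotonicity gives $\frac1K\sum_kQ_k\phi_{t_k}\ge R(t_1)$. Hence $\Lambda\le\hat\tau a$.

Next, let $u_k=\max\{\alpha-t_k,0\}$, so that $R(\alpha)-R(t_k)\le\hat\tau u_k$. Since $\sum_k(Q-Q_k)=0$,
$$\sum_k(Q-Q_k)\phi_{t_k}=\sum_{k\ge2}(Q-Q_k)(\phi_{t_k}-\phi_{t_1})\le(K-1)b .$$
Thus $\Lambda\le\frac{\hat\tau}K\sum_ku_k+(1-\frac1K)b$. It remains to prove that $\sum_ku_k\le Ka(1-s_K)$.

*4. The secretary inequalities.* Put $g_k=a-u_k\ge0$ and $d_k(t)=P_k\phi_t-t$. Note that $\sum_kd_k(t)=0$. Fix $i$ with $t_i\le\alpha$.

- For $k\le i$ we have $P_k\phi_{t_i}\ge\alpha$, so $d_k(t_i)\ge u_i$.
- For $k>i$ we have both $d_k(t_i)\ge-a$ and $d_k(t_i)\ge d_k(t_k)-a=\alpha-t_k-a$. So $d_k(t_i)\ge-g_k$.

Summing over $k$ gives
$$i\,g_i+\sum_{k>i}g_k\ge i\,a . \tag{9}$$
If $t_i>\alpha$, then $g_i=a$ and (9) holds as well. With $G_i=\sum_{k>i}g_k$, inequality (9) for $i\ge2$ becomes
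$$\frac{G_{i-1}}{i-1}-\frac{G_i}{i}\ge\frac a{i-1}.$$
Sum over $i=m+1,\dots,K$ and use $G_K=0$ to get $G_m\ge a\,mH_m$. Maximizing over $m$ yields $\sum_kg_k\ge Kas_K$, as required. ∎

## Appendix B: Proof of Theorem 2

From now on an interval $J$ also denotes the event $\{U\in J\}$. Choose $\rho,c_0>0$ so that, on $I+[-2\rho,2\rho]\subset(0,1)$, the function $r$ is continuously differentiable with $r\ge c_0$ and $-r'\ge c_0$. By monotonicity,
$$|r(u)-\tau|\ge c_0\min\{|u-\alpha|,\rho\}\qquad(0<u<1,\ \alpha\in I). \tag{10}$$
For a test $\phi$, define its distance below the tangent to $R$ at $\alpha$:
$$\ell(\phi)=R(\alpha)+\tau(P\phi-\alpha)-Q\phi=\int|r(U)-\tau|\,\big|\phi-\mathbf 1\{U\le\alpha\}\big|\,dP . \tag{11}$$
If $\phi=\mathbf 1\{U\le\alpha\}$ outside a small window $[\alpha-w,\alpha+w]$, then $\ell(\phi)=O(w^2)$.

**Lemma 1.** *Let $w$ be small, and let $(P_k,Q_k)$ agree with $(P,Q)$ outside $W=[\alpha-w,\alpha+w]$. Suppose some $E\subset W$ has $P_k(E)=P(E)-a$ and $Q_k(E)=Q(E)+b$. Then*
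$$R_k(\alpha)\ge R(\alpha)+\tau a+b-O((w+a)^2).$$

*Proof:* Put $y=2w+a-P(E)\ge0$ and $F=[0,\alpha-2w]\cup E\cup(\alpha+w,\alpha+w+y]$. Then $P(F)=\alpha+a$ and $P_k(F)=\alpha$. By (11), $Q_k(F)=R(\alpha)+\tau a-\ell(\mathbf 1_F)+b$. Finally, $F$ differs from $[0,\alpha]$ only within distance $3w+a$ of $\alpha$. ∎

Since $\tau_k=r(t_k)=\tau+O(a)$, all upper bounds in Theorem 2 follow from Appendix A. We construct the matching networks around $\bar\alpha=\alpha+a^2$.

*1. Arbitrary $K$ with a common attack law.* Take $Q_k=Q$. Let $m$ be the largest index with $H_m\ge1$. Put $u_k=a\min\{1,H_k\}$ and $v=a-u_{m+1}$. Since $1>H_{m+1}\ge1-1/m$, we have $0<mv\le a$. The identity $\sum_{k>i}H_k=K-i-iH_i$ gives
$$\sum_ku_k=a(K-mH_m)\ge Ka(1-s_K),\qquad iu_i+\sum_{k>i}(u_k-a)=0\quad(i>m). \tag{12}$$

Let $d_1,\dots,d_K$ be the continuous piecewise linear functions that vanish outside $(\bar\alpha-3a,\bar\alpha)$ and have these nodes.

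| Node | Values |
|---|---|
| $\bar\alpha-2a$ | $d_1=v$; $\ d_{m+1}=-v$; all others $0$ |
| $\bar\alpha-a$ | $d_k=a$ for $k\le m$; $\ d_{m+1}=u_{m+1}-mv$; $\ d_k=u_k-a$ for $k>m+1$ |
| $\bar\alpha-u_i$, for $m<i\le K$ | $d_k=u_i$ for $k\le i$; $\ d_k=u_k-a$ for $k>i$ |

They have three properties.

- *They sum to zero.* This is clear in the first row and follows from (12) in the third. The second row has the same sum as the node $i=m+1$.
- *All slopes are at least $-1$.* The first two pieces have length $a$, and no function falls by more than $a$ on either. On the piece ending at $\bar\alpha-u_i$, the functions with $k<i$ have slope $-1$, $d_i$ rises, and the rest are constant.
- *Each has total rise $a$.* For $k\le m$, $d_k$ rises to $a$ and falls to $0$. For $k>m$, it falls to $u_k-a$, rises to $u_k$, and falls to $0$. For $k=m+1$ this uses $mv\le a$.

So $dP_k=(1+d_k'(U))\,dP$ defines an $(a,0)$-network. We have $P_k\{U\le\bar\alpha-u_k\}=\bar\alpha>\alpha$, hence $t_k<\bar\alpha-u_k$. By concavity, the power at BS $k$ is at most $R(\alpha)+\tau(a^2-u_k)$. Now (12) gives
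$$\Lambda\ge(1-s_K)\tau a-\tau a^2.$$
This network is an $(a,b)$-network for every $b$, which proves the claim on $\Lambda$. Lemma 1 with $b=0$ and $E=\{d_k'(U)<0\}$ gives $S\ge\tau a-O(a^2)$. This proves case 1.

*2. Even $K$.* Let $F_1=(\bar\alpha-2a,\bar\alpha-a]$ and $F_2=(\bar\alpha-a,\bar\alpha]$. Let $J_1$ be the interval of $Q$-mass $b$ starting at $\bar\alpha-a$. Let $J_2$ be the interval of $Q$-mass $b$ starting at the right end of $F_2\cup J_1$. All four have length $O(\varepsilon)$. Give half of the BSs each of the pairs
$$P_\pm=P\pm(P|_{F_1}-P|_{F_2}),\qquad Q_\pm=Q\pm(Q|_{J_1}-Q|_{J_2}).$$
The thresholds satisfy $t_+<\bar\alpha-a$ and $t_-<\bar\alpha$. The two powers are therefore at most
$$R(\bar\alpha-a)\qquad\text{and}\qquad R(\bar\alpha)-\min\{b,Q(F_2)\}.$$
Hence $\Lambda\ge\frac12(\tau a+\min\{b,\tau a\})-O(a^2)$. Apply Lemma 1 with $E=F_2\cup J_1$ for type $+$, and with $E=F_1\cup J_2$ for type $-$. It gives $S\ge\tau a+b-O(\varepsilon^2)$, which proves cases 2 and 3.

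*3. A single BS.* In the last network, move $J_2$ to the interval of $Q$-mass $b$ ending at $\bar\alpha-a$. Type $+$ now has power at most $R(\bar\alpha-a)-b$, and Lemma 1 still applies with $E=F_2\cup J_1$. Its excess MD probability is at least $2(\tau a+b)-O(\varepsilon^2)$. ∎

## Appendix C: Proof of Theorem 3

**Lemma 2.** *Every shared detector satisfies*
$$\Lambda=\frac1K\sum_k\ell(\phi_{t_k})+\frac1K\sum_k\big[\tau(P_k-P)-(Q_k-Q)\big](\phi_{t_k}-\phi_\alpha). \tag{13}$$
*In particular, suppose that $\ell(\phi_t)\le\ell_0$ and $|\phi_t-\phi_\alpha|\le M$ whenever $|t-\alpha|\le a$. Then $\Lambda\le\ell_0+M(\tau a+b)$.*

*Proof:* By (1), $t_k-\alpha=-(P_k-P)\phi_{t_k}$. So (11) gives
$$R(\alpha)-Q_k\phi_{t_k}=\ell(\phi_{t_k})+\big[\tau(P_k-P)-(Q_k-Q)\big]\phi_{t_k}.$$
The bracketed measures sum to zero, so we may subtract $\phi_\alpha$ when averaging. The last claim follows because each $\phi_{t_k}-\phi_\alpha$ has constant sign. ∎

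*1. Upper bound.* Let $|t-\alpha|\le a$. The binned detector has $|\phi_t-\phi_\alpha|\le Na$, and $\phi_t$ agrees with $\mathbf 1\{U\le\alpha\}$ where $|U-\alpha|>a+1/N$. By Lemma 2,
$$\Lambda\le O\big(a^2+N^{-2}+Na\varepsilon\big)=O\big((a\varepsilon)^{2/3}\big). \tag{14}$$
Moreover, $S\le R(\alpha+a)-R(\alpha)+b\le\tau a+b$. Adding the two proves the claim.

*2. Lower bound.* Put $w=\varepsilon^{2/3}$ and
$$h_k(u)=\frac{\pi}{2w}\cos\Big(\frac{\pi(u-\alpha)}w+\frac{2\pi k}K\Big)\mathbf 1\{|u-\alpha|\le w\}.$$
These functions sum to zero, and the positive and negative parts of each have integral $1$. Since $\varepsilon/w\to0$, the laws
$$dP_k=(1-ah_k(U))\,dP,\qquad dQ_k=(r(U)+bh_k(U))\,dP$$
form an $(a,b)$-network. Lemma 1 with $E=\{h_k(U)>0\}$ gives $S\ge\tau a+b-O(\varepsilon^{4/3})$.

For any shared detector, $P|\phi_{t_k}-\phi_\alpha|=|t_k-\alpha|\le a$. So (13) and $\ell\ge0$ give
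$$\Lambda\ge-(\tau a+b)\frac{\pi a}{2w}\ge-O(\varepsilon^{4/3}).\qquad∎$$

## Appendix D: Proof of Theorem 4

*1. Upper bounds.* For an interval, use (14) and the bound on $\Lambda$ in Theorem 2.

For a single point, consider (5) with $|t-\alpha|\le a$. It has $|\phi_t-\phi_\alpha|\le a/(2\eta)$. By (11), as $\eta\to0$,
$$\ell(\phi_t)\le(\kappa+o(1))\frac{\eta^2}2\cdot\frac{(\alpha+a-t)+(t-\alpha+a)}{2\eta}=(\kappa+o(1))\frac{a\eta}2 .$$
Lemma 2 with $\eta=\sqrt{(\tau a+b)/\kappa}$ gives the stated bound. This $\eta$ exceeds $a$ for small $\varepsilon$.

*2. What a small loss forces.* The next lemma shows that the increment of a good detector must lie near $U=\alpha$, yet cannot concentrate on a short interval.

**Lemma 3.** *Let $\alpha\in I$ and $\delta\le a$. Suppose a shared detector has $\Lambda\le\delta$ at target $\alpha$ on every $(a,b)$-network. Put $D=\phi_{\alpha+a/4}-\phi_{\alpha-a/4}$. Then $\ell(\phi_\alpha)\le\delta$, and for small $\varepsilon$,*
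$$\int|r(U)-\tau|\,D\,dP=O(\delta+a^2), \tag{15}$$
$$\int_JD\,dP=O\Big(\big(1+|J|/\varepsilon\big)(\delta+a\varepsilon)\Big) \tag{16}$$
*for every interval $J\subset(\alpha-\rho,\alpha+\rho]$.*

*Proof:* The network with all $(P_k,Q_k)=(P,Q)$ has $\Lambda=\ell(\phi_\alpha)$. This gives the first claim.

Let $A=(\alpha-2\rho,\alpha-\rho]$ and $B=(\alpha+\rho,\alpha+2\rho]$. Write $\mu_E$ for $P$ conditioned on $E$. From $\ell(\phi_\alpha)\le a$, (10) and $P|\phi_t-\phi_\alpha|=|t-\alpha|$, we get
$$\mu_A\phi_t=1-O(a),\qquad\mu_B\phi_t=O(a)\qquad\text{for }|t-\alpha|\le a. \tag{17}$$

We use networks with $\lfloor K/2\rfloor$ BSs of each of two types, $+$ and $-$. If $K$ is odd, the remaining BS has laws $(P,Q)$, and hence power at most $R(\alpha)$. Let $T$ be $2R(\alpha)$ minus the sum of the powers of the two types. Then $K\Lambda\ge\lfloor K/2\rfloor T$, so $T\le3\delta$.

*Separating the thresholds.* Let $\nu=\frac a2(\mu_A-\mu_B)$, $P_\pm=P\mp\nu$ and $Q_\pm=Q$. Here and below $dP_\pm/dP\in[\frac12,\frac32]$ for small $\varepsilon$. So $t\mapsto P_\pm\phi_t$ increases with slope in that range. By (17),
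$$t_\pm=\alpha\pm\nu\phi_{t_\pm}=\alpha\pm\tfrac a2(1-O(a)).$$
Thus $D'=\phi_{t_+}-\phi_{t_-}$ satisfies $D'\ge D$ and $PD'\le a$. It follows that $\mu_AD'$ and $\mu_BD'$ are $O(a)$, and that
$$t_++t_--2\alpha=\nu D'=O(a^2). \tag{18}$$
By (11) and the triangle inequality,
$$T=\ell(\phi_{t_+})+\ell(\phi_{t_-})-\tau\nu D'\ge\int|r(U)-\tau|\,D'\,dP-O(a^2). \tag{19}$$
This proves (15).

For (16), it suffices to show that $\int_JD'\,dP=O(\delta+a\varepsilon)$ when $p=|J|>0$ is at most a small constant times $\varepsilon$. A longer interval splits into $O(1+|J|/\varepsilon)$ such pieces.

*Case 1: $b\ge a$.* Let $p\le\min\{b/c_0,\rho\}$ and $\omega=c_0p(\mu_J-\mu_B)$. Keep $P_\pm$ and set $Q_\pm=Q\mp\omega$. Since $r\ge c_0$ on $J\cup B$, these are probability laws within TV distance $b$ of $Q$. The thresholds do not change, so $T$ increases by
$$\omega D'=c_0\int_JD'\,dP-O(ab).$$
Its previous value was at least $-O(a^2)$ by (19). The claim follows from $T\le3\delta$.

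*Case 2: $b<a$.* Let $p\le a$ and
$$\nu'=\frac p4\big(\mu_J-\theta\mu_A-(1-\theta)\mu_B\big),\qquad\theta=\frac{(\mu_J-\mu_B)\phi_{t_-}}{(\mu_A-\mu_B)\phi_{t_-}} .$$
Then $\nu'\phi_{t_-}=0$. By (17), $\theta\in[-1,2]$, so the positive part of $\nu'$ has mass at most $a/2$. Hence $P_\pm=P\mp\nu\pm\nu'$ and $Q_\pm=Q$ form an $(a,b)$-network.

Type $-$ keeps its threshold $t_-$. Type $+$ now has $P_+\phi_{t_+}=\alpha+\gamma$, where
$$\gamma=\nu'D'=\frac14\int_JD'\,dP+O(a^2).$$
If $\gamma\le0$, the claim follows at once. Otherwise the new threshold of type $+$ is at most $t_+-2\gamma/3$. Then (11), $\ell\ge0$ and (18) give
$$3\delta\ge T\ge\tfrac23\tau\gamma-O(a^2),$$
and the claim follows again. ∎

*3. Lower bound at one target.* Fix a detector and let $\delta$ be its worst-case loss. If $\delta>a$, there is nothing to prove. Otherwise split $PD=a/2$ according to whether $|U-\alpha|\le\sqrt\varepsilon$. Bound the inner part by (16), and the outer part by (15) and (10). This gives
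$$\frac a2=O\Big(\frac{\delta+a\varepsilon}{\sqrt\varepsilon}\Big).$$
Since $a\varepsilon=o(a\sqrt\varepsilon)$, we obtain $\delta=\Omega(a\sqrt\varepsilon)$.

*4. Lower bound on an interval of targets.* Let $\delta$ be the worst-case loss over all networks and all $\alpha\in I$. Again we may assume that $\delta\le a$. Let $\eta$ be the least positive multiple of $a/2$ with $\eta^2\ge4\delta/c_0$, so that $\eta=O(\sqrt\delta+a)$. Put $s=\min I$. For small $\varepsilon$ we have $[s,s+\eta]\subset I$ and $2\eta<\rho$.

Apply the first claim of Lemma 3 at the targets $s$ and $s+\eta$. With (10), it gives
$$\int_{U\le s-\eta}(1-\phi_s)\,dP\le\frac{\delta}{c_0\eta}\le\frac\eta4,\qquad\int_{U>s+2\eta}\phi_{s+\eta}\,dP\le\frac\eta4 .$$
The increment $\phi_{s+\eta}-\phi_s$ has total $P$-mass $\eta$. So it has mass at least $\eta/2$ on $J=(s-\eta,s+2\eta]$.

This increment is the sum of $2\eta/a$ increments of the form $D$, centered at targets in $[s,s+\eta]$. One of them has mass at least $a/4$ on $J$. Applying (16) at that target gives
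$$\frac a4=O\Big(\Big(1+\frac{\sqrt\delta}{\varepsilon}\Big)(\delta+a\varepsilon)\Big)=O\Big(\delta+\frac{\delta^{3/2}}{\varepsilon}+a\varepsilon+a\sqrt\delta\Big).$$
The last two terms are $o(a)$. Hence $\delta=\Omega(a)$ or $\delta^{3/2}=\Omega(a\varepsilon)$, which is the lower bound in (8). ∎
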